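\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\tT}{\widetilde{\mathcal T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Rigidity and Efficiency of Quantile Gaps\\ in Distributional Reinforcement Learning}
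\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gaps between adjacent atoms of the quantile fixed point estimator, which represents a return distribution by $m$ atoms computed from $n$ samples per state-action pair. Each gap is meant to hold probability $1/m$. Existing bounds locate the atoms to within $n^{-1/2}$, so they say nothing about the gaps once $m\gg\sqrt n$. We prove that the gaps are rigid. If the reward densities have bounded variation, the true probability of a gap differs from $1/m$ by an average relative error $O(n^{-1/2}+m^{-1})$, for all $m$ and $n$ and with no logarithmic factor. For sample quantiles of independent returns, the corresponding error is of order $\sqrt{m/n}$. As a consequence, the reciprocal gaps estimate the return density at the parametric rate, however large $m$ is. We also derive the limit distribution of this estimator when $m$ grows polynomially in $n$ with exponent above $1/2$. Its variance is the semiparametric efficiency bound plus an explicit rounding term, which does not vanish as $m\to\infty$. Pooling $k$ consecutive gaps leaves an efficiency loss for every fixed $k$, and removes it when $k\to\infty$ slowly.
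\end{abstract}

\section{Introduction}

Reinforcement learning usually scores a policy by its expected return. Distributional reinforcement learning \cite{BDR} estimates the whole law of the return, and can therefore show whether outcomes are concentrated, skewed or split between several modes. Since this law is infinite-dimensional, algorithms store a finite summary of it. The quantile summary of Dabney et al.\ \cite{Dabney} consists of $m$ equally weighted atoms. It encodes shape through spacing: the density is read as high where the atoms are close together and low where they are far apart.

Cheng, Peng and Zhang \cite{CPZ} developed a statistical theory for this representation. Their \emph{quantile fixed point estimator} solves the quantile-projected Bellman equation of an empirical model built from $n$ samples per state-action pair. They showed that its atoms are within $\wt O(\sqrt{m/n})$ of their population values, and that smooth functionals lose no efficiency as $m\to\infty$. Cheng and Zhang \cite{CZ} later removed the factor $\sqrt m$ for reward densities bounded away from zero.

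These results concern the positions of the atoms. A typical gap between adjacent atoms has length of order $1/m$. Once $m\gg\sqrt n$, an atom can be many gaps away from its population value. This leads to our question: \emph{do the gaps of the estimator measure the return density, or are they noise?}

The analogy with sample quantiles suggests noise. Suppose that we observe $n$ independent returns and that $m$ divides $n$. The true probability between adjacent sample quantiles then has the $\mathrm{Beta}(n/m,\,n+1-n/m)$ law, whose relative fluctuation is of order $\sqrt{m/n}$. Thus $1/m$ acts as a bandwidth, and the gaps are useless when $m$ is comparable to $n$.

A heuristic suggests that the fixed point estimator is different. Its Bellman target is a superposition of about $n$ shifted copies of the atoms. If each copy is locally a regular grid, its count in an interval is determined up to a rounding error. If these $n$ errors are independent, they average to order $n^{-1/2}$, and the projection returns a regular grid. The obstacle to a proof is that the grids and the shifts come from the same data. Replacing one observation typically moves the atoms by order $1/n$, which is many grid steps when $m\gg n$. The usual leave-one-out comparison is therefore unavailable.

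\subsection{Our Contributions}

We consider policy evaluation in a tabular discounted Markov decision process (MDP) with a generative model. The reward densities are assumed to have bounded variation.

We first prove rigidity in Theorem~\ref{thm:rigid}. The relative error of the gap probabilities, averaged over the gaps, has expectation $O(n^{-1/2}+m^{-1})$. No relation between $m$ and $n$ is required. Corollary~\ref{cor:L1} deduces that the histogram of reciprocal gaps has $L^1$ risk $O(n^{-1/2}+m^{-1+\varepsilon})$ for every $\varepsilon>0$. Hence there is no bias-variance trade-off in $m$.

We next identify the fluctuation of a gap in Theorem~\ref{thm:clt}, with $m$ and $n$ diverging together. It splits into two independent Gaussian parts. The first is the error of an efficient density estimator. The second is rounding noise created by the projection, and we compute its variance exactly. Corollary~\ref{cor:eff} shows that this noise causes a strict efficiency loss when a fixed number $k$ of gaps is pooled, and no loss when $k\to\infty$. So the efficiency found in \cite{CPZ} for smooth functionals extends down to the scale of a few gaps, and stops there.

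The main technical step is an integration by parts in the sampled rewards. The $W_\infty$ contraction implies that the gradient of each atom with respect to all rewards has $\ell^1$ norm at most $(1-\gamma)^{-1}$. We show that this bound controls the dependence between the grids and the shifts, uniformly in $m$. For the limit theorem, we show that perturbing each reward by $\log n$ grid steps randomizes the rounding errors but moves a typical atom by much less than one step.

\subsection{Related Works}

\paragraph{Quantile Distributional Reinforcement Learning.}
Rowland et al.\ \cite{Rowland} analyzed the quantile fixed point and the convergence of quantile temporal-difference learning. Cheng et al.\ \cite{CLPZ} gave finite-sample rates for that algorithm. The closest works to ours are \cite{CPZ,CZ}. The latter gives root-$n$ Wasserstein bounds that are uniform in $m$, together with local minimax lower bounds. A root-$n$ bound on the positions yields only $O(m/\sqrt n)$ for the relative sampling error of a gap. To our knowledge, the gaps themselves have not been studied.

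\paragraph{Estimation of Return Densities.}
Gerstenberg, Neininger and Spiegel \cite{GNS} gave criteria for the existence of return densities. Zhang et al.\ \cite{Zhang} proved total variation bounds for the unprojected certainty-equivalence estimator, mainly with known reward laws and with an extension to unknown rewards. That the density of a sum can be estimated at rate $n^{-1/2}$ is known from Frees \cite{Frees} and Schick and Wefelmeyer \cite{SW}. We need a version of this fact without kernel smoothing (Proposition~\ref{prop:smooth}). Its proof averages the Fourier transform of a self-similar measure over its parameters, an idea from the theory of Bernoulli convolutions \cite{Solomyak,PS}. None of these estimators involves a quantile projection.

\paragraph{Spacings and Rounding Errors.}
Density estimation from sample spacings is classical \cite{Pyke,BG}, and Tudor et al.\ \cite{Tudor} recently used reciprocal quantile gaps for conformal predictive distributions. There the number of quantiles is a smoothing parameter. The count variance of a superposition of periodic sequences goes back to Cox and Smith \cite{CS}. Our rounding term has the same form, although our sequences are neither periodic nor independent. We also borrow Stein's integration by parts \cite{Stein,Chatterjee}, the link between stability and generalization \cite{BE}, the splitting of a law into a regular part and a remainder \cite{Nummelin}, and uniform bounds for empirical characteristic functions on long intervals \cite{CT}.

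\medskip
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:outline} derives them from several lemmas, and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

This section introduces the model, the norms and operators that we use, and the assumptions.

\subsection{Problem Setup}

The MDP has finite state and action spaces $\cS$ and $\cA$ and a discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. At the pair $(s,a)$, the reward and the next state are drawn from $Q_{s,a}=\mathcal P_R(\cdot\mid s,a)\otimes P(\cdot\mid s,a)$, and rewards lie in $[0,1]$. A fixed policy $\pi$ generates a trajectory $(S_t,A_t,R_t)_{t\ge0}$. The law of $\sum_t\gamma^tR_t\in[0,H]$ given $S_0=s$ is denoted by $\eta^\pi(s)$, and its density by $p_s$.

\subsection{Norms and Metrics}

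A law $\mu$ has distribution function $F_\mu$ and quantile function $F_\mu^{-1}(\tau)=\inf\{x:F_\mu(x)\ge\tau\}$. For families of laws indexed by states, let
\[
\bar W_\infty(\bm\eta,\bm\eta')=\max_s\sup_{0<\tau<1}\big|F^{-1}_{\eta(s)}(\tau)-F^{-1}_{\eta'(s)}(\tau)\big|.
\]
For a family $g=(g_s)_{s\in\cS}$ of functions on $\mathbb R$, the norms $\|g\|_1$, $\|g\|_2$, $\|g\|_\infty$ and $\|g\|_{C^q}$ are maxima over $s$ of the usual norms.

\subsection{Distributional Bellman Operator and Quantile Projection Operator}

We let the distributional Bellman operator act on distribution functions, and by the same formula on all bounded functions:
\begin{equation}\label{eq:T}
(\T g)_s(x)=\sum_a\pi(a\mid s)\int g_{s'}\Big(\frac{x-r}\gamma\Big)\,Q_{s,a}(\mathrm d(r,s')).
\end{equation}
Any operator of this form satisfies $\|\T g\|_1\le\gamma\|g\|_1$ and $\|\T g\|_\infty\le\|g\|_\infty$. The quantile projection is $\Pi_m\mu=m^{-1}\sum_{i=1}^m\delta_{F_\mu^{-1}(\tau_i)}$ with $\tau_i=(2i-1)/(2m)$, applied state by state.

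\begin{proposition}[{\cite[Proposition 4.15 and Lemma 5.25]{BDR}}]\label{prop:contract}
In the metric $\bar W_\infty$, every distributional Bellman operator is a $\gamma$-contraction and $\Pi_m$ is non-expansive.
\end{proposition}

\subsection{Main Assumptions}

The following assumption holds throughout.

\begin{assumption}\label{ass:bv}
Each $\mathcal P_R(\cdot\mid s,a)$ has a density $f_{s,a}$ that vanishes outside $[0,1]$ and has total variation at most $V$ on $\mathbb R$.
\end{assumption}

This covers all Lipschitz densities on $[0,1]$ and all bounded unimodal densities. The densities may jump, and may vanish on intervals. Unlike \cite{CPZ,CZ}, we place no condition on the locations of the population quantiles. Assumption~\ref{ass:bv} implies that
\begin{equation}\label{eq:lip}
\T g\ \text{ is Lipschitz with constant }\ V\|g\|_\infty .
\end{equation}
Unless stated otherwise, the constants $C$ and $n_0$, and those hidden in $\lesssim$, depend only on $\gamma$, $V$ and $|\cS|$.

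The next assumption is used only in the limit theorem, and only for one of the two versions of the estimator. It is vacuous when transitions are deterministic.

\begin{assumption}\label{ass:res}
If $s'\ne s''$ are possible successors of the same state-action pair, then $p_{s'}(y)/p_{s''}(y)$ is irrational for almost every $y$ at which both densities are positive.
\end{assumption}

\section{Main Results}\label{sec:main}

We first define the estimator and its gaps. We then give the non-asymptotic bounds, followed by the limit distribution.

\subsection{The Quantile Fixed Point Estimator and Its Gaps}

For each $(s,a)$ we observe $n$ draws from $Q_{s,a}$, and all draws are independent. The empirical operator $\hT$ is \eqref{eq:T} with $Q_{s,a}$ replaced by an estimate $\wh Q_{s,a}$. In the \emph{product version} \cite{CPZ}, $\wh Q_{s,a}$ is the product of the two empirical marginals. In the \emph{joint version} \cite{CZ}, it is the empirical law of the pairs. Our statements cover both versions.

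Let $\bm\eta^{(n)}$ be the fixed point of $\hT$. The quantile fixed point estimator $\bm\eta^{(n)}_m$ is the fixed point of $\Pi_m\hT$. Fix a state $s$ from now on, and write $\theta_1\le\dots\le\theta_m$ for the atoms of $\eta_m^{(n)}(s)$.

For an integer $k\ge1$, let $I_k=\{1,1+k,1+2k,\dots\}\cap[1,m]$. Define the bins and the \emph{gap histogram} by
\[
B_i=(\theta_i,\theta_{i+k}]\quad(i,\,i+k\in I_k),\qquad
\bar p_k=\sum_{i:\,B_i\ne\emptyset}\frac{k}{m|B_i|}\,\ind_{B_i}.
\]
The main case is $k=1$, in which the bins are the gaps.

\subsection{Non-asymptotic Analysis}

\begin{theorem}\label{thm:rigid}
For all $m,n\ge1$ and $1\le k\le\sqrt n$,
\begin{align}
\E\sum_i\Big|\eta^\pi(s)(B_i)-\frac km\Big|&\le C\Big(\frac1{\sqrt n}+\frac1m\Big),\label{eq:main1}\\
\E\sum_i\Big|\eta^{(n)}(s)(B_i)-\frac km\Big|&\le C\Big(\frac1{\sqrt{kn}}+\frac1m\Big).\label{eq:main2}
\end{align}
\end{theorem}

For $k=1$, the sum in \eqref{eq:main1} is $m^{-1}\sum_i|m\,\eta^\pi(s)(B_i)-1|$, the average relative error of a gap. The bound remains valid when $m$ is exponentially larger than $n$, and when $m\to\infty$ with $n$ fixed.

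\begin{remark}
Some continuity of the reward laws is necessary, even when the return has a bounded density. Take one state, one action, $\gamma=1/2$ and fair coin rewards, so that $\eta^\pi$ is uniform on $[0,2]$. Unless the empirical frequency is exactly $1/2$, the law $\eta^{(n)}$ is singular. Spreading mass $1/m$ over each gap gives measures that converge weakly to $\eta^{(n)}$ as $m\to\infty$. By lower semicontinuity of total variation, the sum in \eqref{eq:main1} with $k=1$ has limit inferior at least $1$.
\end{remark}

Under Assumption~\ref{ass:bv}, in contrast, $\bm\eta^{(n)}$ is smooth, although the empirical model has finitely many rewards.

\begin{proposition}\label{prop:smooth}
For each integer $q\ge0$ there are $C$ and $n_0$, depending also on $q$, with the following property. We have $\|p\|_{C^q}\le C$. For $n\ge n_0$, almost surely every $\eta^{(n)}(u)$, $u\in\cS$, has a $C^q$ density $\wh p_u$, and
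\[
\E\|\wh p-p\|_{C^q}^4\le Cn^{-2}.
\]
\end{proposition}

\begin{corollary}\label{cor:L1}
For each $\varepsilon\in(0,1)$ there are $C$ and $n_0$, depending also on $\varepsilon$, such that for all $n\ge n_0$, $m\ge1$ and $1\le k\le\sqrt n$,
\[
\E\|\bar p_k-p_s\|_1\le C\Big\{\frac1{\sqrt n}+\Big(\frac km\Big)^{1-\varepsilon}\Big\},\qquad
\E\|\bar p_k-\wh p_s\|_1\le C\Big\{\frac1{\sqrt{kn}}+\Big(\frac km\Big)^{1-\varepsilon}\Big\}.
\]
\end{corollary}

Thus, for any $c>0$, the reciprocal gaps attain the rate $n^{-1/2}$ in total variation for every $m\ge n^{1/2+c}$.

\subsection{Limiting Variance and Efficiency}

We first identify the efficiency bound for $p_s(x)$. Start the trajectory at $s$, put $Y_t=\gamma^{-t}(x-\sum_{j<t}\gamma^jR_j)$, and define
\[
\psi^x_{u,a}(r,s')=\pi(a\mid u)\sum_{t\ge0}\gamma^{-t}\,\E\Big[\ind\{S_t=u\}\Big\{\frac1\gamma\,p_{s'}\Big(\frac{Y_t-r}\gamma\Big)-p_u(Y_t)\Big\}\Big].
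\]
For the joint version, let $\sigma^2(x)=\sum_{u,a}\Var_{Q_{u,a}}(\psi^x_{u,a})$. For the product version, use the same formula with each $\psi=\psi^x_{u,a}$ replaced by $\E[\psi\mid R]+\E[\psi\mid S']$, where $(R,S')\sim Q_{u,a}$.

\begin{proposition}\label{prop:eff}
The functions $\psi^x_{u,a}$ are bounded and Lipschitz in $r$, uniformly in $x$. Uniformly in $x$,
\begin{equation}\label{eq:linear}
\wh p_s(x)-p_s(x)=\sum_{u,a}\int\psi^x_{u,a}\,\mathrm d(\wh Q_{u,a}-Q_{u,a})+o_P(n^{-1/2}).
\end{equation}
In particular, $\sqrt n(\wh p_s(x)-p_s(x))$ converges in law to $\mathcal N(0,\sigma^2(x))$. For the joint version, $\sigma^2(x)$ is the semiparametric efficiency bound in the model where the $Q_{u,a}$ are arbitrary laws with densities of bounded variation. For the product version, it is the bound in the submodel of product laws.
\end{proposition}

We now define the rounding variance. Let $\mathsf v(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part of $y$. When $p_s(x)>0$, put
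\begin{gather*}
L(x,r,s')=\frac{p_{s'}((x-r)/\gamma)}{\gamma\,p_s(x)},\\
\varsigma_k^2(x)=\sum_{a,s'}\pi(a\mid s)^2\,P_*(s'\mid s,a)\int\mathsf v\big(kL(x,r,s')\big)f_{s,a}(r)\,\mathrm dr\ \le\ \frac14 .
\end{gather*}
Here $P_*(s'\mid s,a)$ equals $P(s'\mid s,a)$ for the joint version and $P(s'\mid s,a)^2$ for the product version. Informally, $L$ is the mean number of atoms of state $s'$ that the map $y\mapsto r+\gamma y$ sends into one gap at $x$.

\begin{theorem}\label{thm:clt}
Fix $k\ge1$ and $c\in(0,1/2)$, and let $n\to\infty$ with $n^{1/2+c}\le m\le n^{1/c}$. For the product version, suppose also that Assumption~\ref{ass:res} holds. Let $X\sim\eta^\pi(s)$ be independent of the data. With probability tending to one, $X$ lies in a bin $B$, and
\[
\Big(X,\ \sqrt n\,\big(\wh p_s(X)-p_s(X)\big),\ \sqrt n\,\big(k-m\,\eta^{(n)}(s)(B)\big)\Big)\xrightarrow{d}\big(X,\ \sigma(X)Z_1,\ \varsigma_k(X)Z_2\big),
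\]
where $Z_1$ and $Z_2$ are standard Gaussian and $X,Z_1,Z_2$ are independent. Moreover,
\begin{equation}\label{eq:clt}
\Big(X,\ \sqrt n\,\big(\bar p_k(X)-p_s(X)\big)\Big)\xrightarrow{d}
\Big(X,\ \Big\{\sigma^2(X)+\frac{p_s(X)^2\,\varsigma_k^2(X)}{k^2}\Big\}^{1/2}Z_1\Big).
\end{equation}
\end{theorem}

The limit is the same for every admissible growth rate of $m$. In particular, nothing changes when $m$ passes $n$.

\begin{corollary}\label{cor:eff}
\emph{(i)} For every fixed $k$, we have $\PP(\varsigma_k(X)>0)>0$. Hence, in the setting of Theorem~\ref{thm:clt}, the limit variance exceeds the efficiency bound with positive probability, and the order $n^{-1/2}$ in Theorem~\ref{thm:rigid} is exact.

\emph{(ii)} If $k\to\infty$ with $k\le\sqrt n$ and $m/k\ge n^{1/2+c}$, then \eqref{eq:clt} holds with variance $\sigma^2(X)$. This needs neither an upper bound on $m$ nor Assumption~\ref{ass:res}.
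\end{corollary}

\section{Proof Outlines}\label{sec:outline}

In this section we prove the two theorems and their corollaries. Propositions~\ref{prop:smooth} and~\ref{prop:eff} are proved in Appendix~\ref{app:A}, and the lemmas in Appendices~\ref{app:B} and~\ref{app:C}. We assume $k<m$ and $n\ge n_0$, with $n_0$ from Proposition~\ref{prop:smooth} for $q=2$. The non-asymptotic bounds are trivial otherwise.

Index the observations $(r_\iota,s'_\iota)$ by $\iota=(u,a,l)\in\cS\times\cA\times\{1,\dots,n\}$. Let $\mathcal J_u$ be the set of indices with first coordinate $u$, and put $w_\iota=\pi(a\mid u)/n$. Then
\[
(\hT g)_u(x)=\sum_{\iota\in\mathcal J_u}w_\iota\sum_{s'}P_\iota(s')\,g_{s'}\Big(\frac{x-r_\iota}\gamma\Big).
\]
Here $P_\iota=\delta_{s'_\iota}$ in the joint version, and $P_\iota$ is the empirical transition law of $(u,a)$ in the product version. In both cases the $P_\iota$ are independent of the reward vector $\bm r=(r_\iota)$.

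\subsection{Analysis of the Non-asymptotic Bounds}

Let $N_u(x)$ be the number of atoms of $\eta_m^{(n)}(u)$ in $(-\infty,x]$, and let $\Phi=\hT N$. The fixed point equation says exactly that $N=\lfloor\Phi+1/2\rfloor$. Let $\wh F_u$ be the distribution function of $\eta^{(n)}(u)$, and let $\saw(y)=\lfloor y+1/2\rfloor-y$. Define
\[
e=N-\Phi=\saw(\Phi),\qquad D=N-m\wh F,\qquad U=\Phi-m\wh F .
\]
These functions vanish outside $[0,H]$, and they satisfy $D=U+e$ and $U=\hT D$. Put $M=\|\wh p\|_\infty$. Since $\Phi$ is nondecreasing,
\begin{equation}\label{eq:mono}
x\mapsto U_s(x)+mMx\quad\text{is nondecreasing.}
\end{equation}
Let $E=\{M\le\|p\|_\infty+1\}$. Proposition~\ref{prop:smooth} gives
\begin{equation}\label{eq:bad}
\PP(E^c)\le\E[M^4\ind_{E^c}]\lesssim n^{-2}.
\end{equation}

\begin{lemma}\label{lem:basic}
\emph{(i)} $\|U\|_\infty\le\|D\|_\infty\le H^2M$.

\emph{(ii)} With the next states fixed, every quantile of $\bm\eta^{(n)}_m$, $\hT\bm\eta^{(n)}_m$ and $\bm\eta^{(n)}$ is an $H$-Lipschitz function of $\bm r$ in the maximum norm.
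\end{lemma}

Write $\cR_hg(x)=h^{-1}\int_x^{x+h}g$ and $\Delta_h(x)=\cR_hU_s(x+h)-\cR_hU_s(x)$. The next lemma is the key estimate.

\begin{lemma}\label{lem:key}
Let $\delta=\sqrt{k/n}+k/m$. For $(nk)^{-2/3}\le t\le1$, put $h=tk/m$ and $\lambda=t^{1/4}\delta$. Then
\[
\E\|\Delta_h\|_2^2\lesssim t\delta^2,\qquad \E\int|\Delta_h|\,\ind\{|\Delta_h|>2\lambda\}\,\mathrm dx\lesssim t\lambda .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Put $\rho_i=i-\frac12-m\wh F_s(\theta_i)$, so that
\begin{equation}\label{eq:rho}
\rho_{i+k}-\rho_i=k-m\,\eta^{(n)}(s)(B_i).
\end{equation}
By the definition of a quantile, $U_s(\theta_i-)\le\rho_i\le U_s(\theta_i)$. We evaluate $U_s$ at the random points $\theta_i$ by chaining.

Let $h_j=2^{-j}k/m$ and $\lambda_j=2^{-j/4}\delta$. Let $J$ be the largest integer with $2^{-J}\ge(nk)^{-2/3}$, and note that $mh_J\le2\lambda_J$. Draw an offset $\omega$ uniformly from $[0,h_0)$, independently of the data. Let $[x]_j$ be the largest point of $\omega+h_j\mathbb Z$ not exceeding $x$, and set
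\[
U^j(x)=\cR_{h_j}U_s([x]_j),\qquad \Delta_j^*(x)=|\Delta_{h_j}([x]_j)|+|\Delta_{h_j}([x]_j-h_j)|.
\]
Then $|U^{j-1}-U^j|\le\Delta_j^*$. Applying \eqref{eq:mono} on the two cells adjacent to the level-$J$ cell of $\theta_i$ gives
\[
|\rho_i-U^J(\theta_i)|\le2mMh_J+\Delta_J^*(\theta_i).
\]

By Lemma~\ref{lem:basic}(i), a cell of any level contains at most $(k+2H^2)M$ atoms. On $E$, it therefore contains at most $C$ atoms with index in $I_k$. Since $|I_k|\le2m/k$, on $E$ we have
\[
\frac km\sum_{i\in I_k}\Delta^*_j(\theta_i)\le8\lambda_j+Ch_0\sum_{x\in\omega+h_j\mathbb Z}|\Delta_{h_j}(x)|\,\ind\{|\Delta_{h_j}(x)|>2\lambda_j\}.
\]
Averaging over $\omega$ turns the last sum into $h_j^{-1}$ times an integral. By Lemma~\ref{lem:key} with $t=2^{-j}$, the right side has expectation $O(\lambda_j)$. Summing over the levels, we obtain
\begin{equation}\label{eq:chain}
\E\Big[\ind_E\,\frac km\sum_{i\in I_k}|\rho_i-U^j(\theta_i)|\Big]\lesssim2^{-j/4}\delta,\qquad0\le j\le J .
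\end{equation}

At the coarsest level, the total variation of the step function $U^0$ gives
\[
\E\,\frac km\sum_i|U^0(\theta_{i+k})-U^0(\theta_i)|\le\E\,h_0\!\!\sum_{x\in\omega+h_0\mathbb Z}\!\!|\Delta_{h_0}(x)|=\E\|\Delta_{h_0}\|_1\lesssim\delta .
\]
Combine this with \eqref{eq:rho} and with \eqref{eq:chain} for $j=0$. The contribution of $E$ to \eqref{eq:main2} is then $O(\delta/k)$. The contribution of $E^c$ is $O(n^{-2})$, because the sum is at most $2$. This proves \eqref{eq:main2}. Adding $\E\|\wh p-p\|_1\lesssim n^{-1/2}$ proves \eqref{eq:main1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L1}]
Fix an integer $q\ge\max(2,1/\varepsilon)$ and write $g=\wh p_s$. Let $\Sigma$ be the sum in \eqref{eq:main2}. The mass of $g$ outside the bins is at most $k/m+\Sigma$.

Consider a nonempty bin $B$ with height $y=k/(m|B|)$. If $y-g$ does not change sign on $B$, then $\int_B|y-g|=|k/m-\int_Bg|$. Otherwise we must add at most
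\[
2\int_B(y-g)_+\le2q|B|\,y^{1-1/q}\operatorname{osc}_B(g^{1/q})\le2qH^{1/q}(k/m)^{1-1/q}\operatorname{osc}_B(g^{1/q}).
\]
By Lemma~\ref{lem:cjs}, the oscillations sum to at most $C\|g\|_{C^q}^{1/q}$. Hence
\[
\|\bar p_k-\wh p_s\|_1\le2\Sigma+k/m+C(k/m)^{1-1/q}\|\wh p\|_{C^q}^{1/q}.
\]
Theorem~\ref{thm:rigid} and Proposition~\ref{prop:smooth} give both claims.
\end{proof}

\subsection{Analysis of the Limiting Variance and Efficiency}\label{sec:limit}

We work under the hypotheses of Theorem~\ref{thm:clt}. Put $\kappa=(\log n)/m=o(n^{-1/2})$ and $\ell_n=\sqrt{(\log n)/n}$.

For a reward density $f$ and $h>0$, define
\begin{equation}\label{eq:minor}
f^{[h]}(r)=\inf_{|y|\le h}f(r+y),\qquad f^{\langle h\rangle}=f^{[h]}*\mathrm{Unif}[-h,h].
\end{equation}
Then $f^{[2h]}\le f^{\langle h\rangle}\le f$ and $\int(f-f^{[h]})\le2Vh$. The decomposition $f=f^{\langle\kappa\rangle}+(f-f^{\langle\kappa\rangle})$ lets us generate each reward as
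\[
r_\iota=\wt r_\iota+\kappa z_\iota\zeta_\iota .
\]
Here $z_\iota\in\{0,1\}$ with $\PP(z_\iota=0)\le2V\kappa$, and $\zeta_\iota$ is uniform on $[-1,1]$ and independent of $(\wt r_\iota,z_\iota)$. The density of $\wt r_\iota$ is $f^{[\kappa]}+f-f^{\langle\kappa\rangle}$, which is within $4V\kappa$ of $f$ in $L^1$. Its variation is at most $3V$, since a sliding minimum does not increase variation.

A tilde marks an object computed from $(\wt r_\iota,s_\iota')$ instead of $(r_\iota,s'_\iota)$. In particular, $\wt F$ and $\wt p$ are the counterparts of $\wh F$ and $\wh p$. Proposition~\ref{prop:smooth} and Lemma~\ref{lem:basic} apply to these data, so $\|\wt p\|_{C^2}$ and $\|\wt D\|_\infty$ are $O_P(1)$. Let $\cG$ be the $\sigma$-field generated by $X$, $\omega$ and all $(\wt r_\iota,z_\iota,s'_\iota)$.

\begin{lemma}\label{lem:op}
Simultaneously for all families $g$ that vanish outside $[0,H]$ and have total variation at most $4m$,
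\[
\|(\hT-\T)g\|_1+\|(\tT-\T)g\|_1\le O_P(\ell_n)\,\|g\|_2+O(1/n).
\]
In particular, $\|U-\T D\|_1$ and $\|\wt U-\T\wt D\|_1$ are $O_P(\ell_n)$.
\end{lemma}

\begin{lemma}\label{lem:stable}
We have $\|N-\wt N\|_1+\|D-\wt D\|_1=O_P(n^{-1/17})$.
\end{lemma}

Since $\|N_s-\wt N_s\|_1=\sum_i|\theta_i-\wt\theta_i|$, the second lemma says that a typical atom moves by $o(1/m)$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Step 1: locating the bin.} We have $p_s(X)>0$, $\|\wh p-p\|_\infty=o_P(1)$ and $\|D\|_\infty=O_P(1)$. So there are $k$ atoms on each side of $X$ within distance $O_P(1/m)$. With probability tending to one, $X$ therefore lies in a bin $B=B_i$, and $|B|=O_P(1/m)$.

Given the data, a bin of length at most $T/m$ is selected with probability at most $T\|p\|_\infty/m$. By Markov's inequality, if $(y_l)$ are nonnegative random variables independent of $X$, then
\begin{equation}\label{eq:transfer}
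\frac1m\sum_{l\in I_k}y_l=O_P(a_n)\quad\Longrightarrow\quad y_i+y_{i+k}=O_P(a_n).
\end{equation}
In particular, \eqref{eq:main2} gives $\rho_{i+k}-\rho_i=O_P(n^{-1/2})$. Also $\eta^{(n)}(s)(B)=|B|\{\wh p_s(X)+O_P(1/m)\}$. By \eqref{eq:rho}, $m|B|\to k/p_s(X)$ in probability, and
\begin{equation}\label{eq:hist}
\bar p_k(X)=\wh p_s(X)+\frac{p_s(X)}k(\rho_{i+k}-\rho_i)+o_P(n^{-1/2}).
\end{equation}
Thus \eqref{eq:clt} follows from the first assertion of the theorem.

Choose $j$ with $2^j\asymp\log n$, and put $h=h_j$. Let $x_-$ and $x_+$ be the images under $[\,\cdot\,]_j$ of the endpoints of the tilded bin containing $X$; set both equal to $X$ if there is no such bin. These points are $\cG$-measurable.

By Lemma~\ref{lem:stable}, $N_s(X)=\wt N_s(X)$ with probability tending to one, and then the two bins have the same index. By that lemma and \eqref{eq:transfer}, their endpoints differ by $o_P(h)$. Since $\omega$ is uniform and independent of the endpoints, $x_-=[\theta_i]_j$ and $x_+=[\theta_{i+k}]_j$ with probability tending to one. Hence
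\begin{equation}\label{eq:xpm}
x_\pm=X+O_P(1/m),\qquad m(x_+-x_-)=k/p_s(X)+o_P(1).
\end{equation}
Define $\cL g=\cR_hg(x_+)-\cR_hg(x_-)$. Then \eqref{eq:chain} and \eqref{eq:transfer} give
\[
\rho_{i+k}-\rho_i=\cL U_s+o_P(n^{-1/2}).
\]

\emph{Step 2: removing the dependence.} The value $\cL g$ involves $g$ only within distance $O_P(1/m)$ of $X$, and $X$ has a bounded density. So, for a random function $g$ independent of $X$,
\begin{equation}\label{eq:L}
\cL g=O_P(\|g\|_1\log n),\qquad \cL g=O_P(\|g'\|_1/m),
\end{equation}
where the second bound requires $g$ to be absolutely continuous. Now write
\[
U=\hT\wt D+\T(D-\wt D)+(\hT-\T)(D-\wt D).
\]
By \eqref{eq:lip}, the second term contributes $O_P(1/m)$ to $\cL U_s$. By Lemmas~\ref{lem:op} and~\ref{lem:stable}, the third has $L^1$ norm $O_P(\ell_nn^{-1/34})$. Both contributions are $o_P(n^{-1/2})$.

The indices with $z_\iota=0$ have total weight $O_P(\kappa)$. We conclude that
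\[
\rho_{i+k}-\rho_i=\sum_{\iota\in\mathcal J_s}w_\iota\Upsilon_\iota+o_P(n^{-1/2}),\qquad
\Upsilon_\iota=\sum_{s'}P_\iota(s')\,\cL\Big[\wt D_{s'}\Big(\frac{\cdot-\wt r_\iota-\kappa\zeta_\iota}\gamma\Big)\Big].
\]
Given $\cG$, the variables $\Upsilon_\iota$ are independent and bounded by $2\|\wt D\|_\infty$.

\emph{Step 3: the conditional limit.} The conditional mean of the sum is $\cL(\wt U_s*\mathrm{Unif}[-\kappa,\kappa])$. Split $\wt U$ into $\T\wt D$ and $\wt U-\T\wt D$. The first part contributes $O_P(1/m)$. After convolution, the derivative of the second part has $L^1$ norm $O_P(\ell_n/\kappa)$. By \eqref{eq:L}, it contributes $O_P(\ell_n/\log n)=o_P(n^{-1/2})$.

Lemma~\ref{lem:var} below gives the conditional variance. By the Lindeberg theorem, the conditional law of $\sqrt n\sum_\iota w_\iota\Upsilon_\iota$ given $\cG$ converges to $\mathcal N(0,\varsigma_k^2(X))$ in probability.

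Finally, replacing $r_\iota$ by $\wt r_\iota$ in the linear term of \eqref{eq:linear} changes it by $O(\kappa)$. So $\sqrt n(\wh p_s(X)-p_s(X))$ is $\cG$-measurable up to $o_P(1)$. It converges jointly with $X$ by Proposition~\ref{prop:eff}. This gives the joint limit with independent $Z_1$ and $Z_2$.
\end{proof}

\begin{lemma}\label{lem:var}
We have $n\sum_{\iota\in\mathcal J_s}w_\iota^2\Var(\Upsilon_\iota\mid\cG)=\varsigma_k^2(X)+o_P(1)$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
(i) Choose $a$ and $s'$ with $\pi(a\mid s)P(s'\mid s,a)>0$, and a component $(y_0,y_1)$ of $\{p_{s'}>0\}$. The support of $\mathcal P_R(\cdot\mid s,a)$ has no isolated points, so it contains points $r<r'$ with $r'-r<\gamma(y_1-y_0)$. Put $x_0=r'+\gamma y_0$. Then $p_{s'}((x_0-r)/\gamma)>0$, and the Bellman equation gives $p_s(x_0)>0$. Moreover $L(x_0,r',s')=0$. For $x$ slightly larger than $x_0$ we thus have $0<kL(x,r',s')<1$, and continuity gives $\varsigma_k(x)>0$.

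It follows from Theorem~\ref{thm:clt} that $\sqrt n(k-m\,\eta^{(n)}(s)(B))$ has a nonzero limit law. So does $\sqrt n(k-m\,\eta^\pi(s)(B))$, whose limit has the additional term $k\sigma(X)Z_1/p_s(X)$. By \eqref{eq:transfer}, neither expectation in Theorem~\ref{thm:rigid} is $o(n^{-1/2})$ along any subsequence.

(ii) Corollary~\ref{cor:L1} with small $\varepsilon$ gives $\E\|\bar p_k-\wh p_s\|_1=o(n^{-1/2})$. Hence $\bar p_k(X)=\wh p_s(X)+o_P(n^{-1/2})$, and Proposition~\ref{prop:eff} applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

The gaps of the quantile fixed point estimator are far more accurate than its positions suggest. Their average relative error stays of order $n^{-1/2}$ at arbitrarily fine resolution, so they can be read as a density estimate without smoothing. The first-order cost of the projection is a rounding variance of at most $p_s(x)^2/(4k^2)$.

Several questions remain open. Theorem~\ref{thm:rigid} controls the average gap and not the worst one, and we have not optimized the dependence of its constant on $\gamma$. Theorem~\ref{thm:clt} is proved at a random location and for polynomial $m$, and we do not know whether the product version needs Assumption~\ref{ass:res}. It would also be useful to know whether quantile temporal-difference learning has the same rigidity.

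\appendix

\section{Omitted Proofs for the Unprojected Estimator}\label{app:A}

Let $\varphi$ and $\wh\varphi$ be the vectors of characteristic functions of $\bm\eta^\pi$ and $\bm\eta^{(n)}$. The Bellman equations read $\varphi(\xi)=A(\xi)\varphi(\gamma\xi)$ and $\wh\varphi(\xi)=\wh A(\xi)\wh\varphi(\gamma\xi)$, where
\[
\wh A_{us'}(\xi)=\sum_{\iota\in\mathcal J_u}w_\iota P_\iota(s')\,\mathrm e^{\mathrm i\xi r_\iota},\qquad A=\E\wh A .
\]
We use the maximum norm for vectors and the maximum row sum for matrices. Then $\|\wh A(\xi)\|\le1$, and Assumption~\ref{ass:bv} gives $\|A(\xi)\|\le\min(1,V/|\xi|)$. Iterating the Bellman equation shows that $\varphi$ decays faster than any power, so $\|p\|_{C^q}\le C$.

The product version of $\wh Q_{u,a}$ is the average of the $n$ joint versions obtained by cyclically shifting the next states. Each of these has the law of the joint version. By Jensen's inequality, Hoeffding's tail and moment bounds for linear statistics hold for both versions.

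\subsection{Proof of Proposition~\ref{prop:smooth}}

We first show that for every $b>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and $|\xi|\ge1$,
\begin{equation}\label{eq:decay}
\E\prod_{t\ge0:\ \gamma^t\ge|\xi|^{-1/2}}\|\wh A(\gamma^t\xi)\|^2\le C|\xi|^{-b}.
\end{equation}
We may assume that $|\xi|$ is large. Let $\varrho$ be the largest integer power of $\gamma$ that is at most $1/4$. Keep only the factors with $\gamma^t=\varrho^j$, $0\le j<K$. Their number satisfies $K\asymp\log|\xi|$.

Condition on the next states and use $\|\wh A\|^2\le|\cS|\sum_{u,s'}|\wh A_{us'}|^2$. The left side of \eqref{eq:decay} is then at most $|\cS|^{3K}$ times the supremum of
\[
\E\prod_{j<K}\Big|\sum_\iota v_{j\iota}\,\mathrm e^{\mathrm i\varrho^j\xi r_\iota}\Big|^2
=\sum_{(\iota_j,\iota'_j)_{j<K}}\ \prod_{j<K}v_{j\iota_j}v_{j\iota_j'}\ \prod_\iota\E\,\mathrm e^{\mathrm i\xi c_\iota r_\iota}
\]
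over weights with $0\le v_{j\iota}\le1/n$ and $\sum_\iota v_{j\iota}\le1$. Here $c_\iota=\sum_{j<K}\varrho^j(\ind\{\iota_j=\iota\}-\ind\{\iota_j'=\iota\})$.

Call an index \emph{active} if it belongs to a pair with $\iota_j\ne\iota_j'$. Since $\varrho\le1/4$, an active index has $|c_\iota|\ge\frac23\varrho^{K-1}\ge\frac23|\xi|^{-1/2}$. The sequences with at least $d$ active indices therefore contribute at most $(2V)^d|\xi|^{-d/2}$.

In any other sequence, fewer than $d$ steps activate a new index. At each remaining step, either $\iota_j=\iota_j'$ or both indices are already active. Given the earlier steps, these choices have total weight at most $1/n+d^2/n^2$, which is at most $2/n$ when $n\ge d^2$. There are at most $2^K$ choices for the set of activating steps. For $K\ge d$, the left side of \eqref{eq:decay} is thus at most
\[
|\cS|^{3K}\big\{(2V)^d|\xi|^{-d/2}+2^K(2/n)^{K-d}\big\}.
\]
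Choosing first $d$ and then $n_0$ large proves \eqref{eq:decay}.

Now put $\Gamma(\xi)=(\wh A-A)(\xi)\varphi(\gamma\xi)$. Subtracting the two Bellman equations and iterating gives
\begin{equation}\label{eq:series}
\wh\varphi(\xi)-\varphi(\xi)=\sum_{t\ge0}\wh A(\xi)\cdots\wh A(\gamma^{t-1}\xi)\,\Gamma(\gamma^t\xi).
\end{equation}
The coordinates of $\Gamma(\xi)$ are centered empirical means of $\mathrm e^{\mathrm i\xi r}\varphi_{s'}(\gamma\xi)$. This function is $O(|\xi|^{-b})$ and lies within $H|\xi|$ of $1$. Hence
\[
\|\Gamma(\xi)\|_{L^8(\PP)}\le Cn^{-1/2}\min(|\xi|,|\xi|^{-b}).
\]
In particular, $\sum_t\|\Gamma(\gamma^t\xi)\|_{L^8(\PP)}\le Cn^{-1/2}$ for all $\xi$.

Let $|\xi|\ge1$. The terms of \eqref{eq:series} with $\gamma^t\ge|\xi|^{-1/2}$ have $L^4(\PP)$ norms summing to at most $Cn^{-1/2}|\xi|^{-b/2}$. In each other term, the matrix product contains all factors in \eqref{eq:decay} and has norm at most $1$. Its $L^8(\PP)$ norm is therefore at most $C|\xi|^{-b/8}$. By H\"older's inequality, for every $\xi$ the $L^4(\PP)$ norms of the terms of \eqref{eq:series} sum to at most $Cn^{-1/2}(1+|\xi|)^{-b/8}$. Take $b=8(q+2)$. Minkowski's inequality and Fourier inversion complete the proof. \qed

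\subsection{Proof of Proposition~\ref{prop:eff}}

The bounds above also hold when $\wh A$ is replaced by $A$ in the matrix products of \eqref{eq:series}. For fixed $t$ and $\xi$, this replacement changes the term by $o(n^{-1/2})$ in $L^4(\PP)$. By dominated convergence, it changes the inverse Fourier transform by $o_P(n^{-1/2})$, uniformly in $x$.

The Fourier transform of $x\mapsto\psi^x_{u,a}(r,s')$ is
\[
\pi(a\mid u)\sum_{t\ge0}\big[A(\xi)\cdots A(\gamma^{t-1}\xi)\big]_{su}\big\{\mathrm e^{\mathrm i\gamma^t\xi r}\varphi_{s'}(\gamma^{t+1}\xi)-\varphi_u(\gamma^t\xi)\big\}.
\]
The expression in braces and its derivative in $r$ are $O(\min(|\gamma^t\xi|,|\gamma^t\xi|^{-b}))$. So the series and its derivative converge absolutely in $L^1(\mathrm d\xi)$, uniformly in $r$. This proves the regularity of $\psi^x_{u,a}$ and identifies the linear term in \eqref{eq:linear}. In the product version, the term that is bilinear in the errors of the two marginals is $O_P(1/n)$, because $\cS$ is finite. Asymptotic normality follows in both versions.

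For efficiency, consider paths $\mathrm dQ^\epsilon_{u,a}=(1+\epsilon g_{u,a})\,\mathrm dQ_{u,a}$ with centered scores that are Lipschitz in $r$. Along such a path, $\|A^\epsilon(\xi)\|\le\min(1,C/|\xi|)$, with $C$ depending on the scores. The expansion \eqref{eq:series} with $A^\epsilon$ in place of $\wh A$ shows that the derivative of $p_s(x)$ at $\epsilon=0$ is $\sum_{u,a}\int\psi^x_{u,a}g_{u,a}\,\mathrm dQ_{u,a}$. These scores are dense among centered square-integrable functions. Hence the centered $\psi^x$ is the efficient influence function \cite[Section 25.3]{vdV}. In the product submodel, use the paths $(1+\epsilon g_1(r))(1+\epsilon g_2(s'))$. Their scores are $g_1(r)+g_2(s')$, and projecting $\psi^x$ onto this space gives the stated variance. \qed

\section{Omitted Proofs of the Non-asymptotic Analysis}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) The value $(\hT^t\ind_{[0,H]})_u(x)$ is the probability, in the empirical model, that the first $t$ discounted rewards sum to a point of $[x-\gamma^tH,x]$. This event forces the return into $[x-\gamma^tH,x+\gamma^tH]$, so its probability is at most $2\gamma^tHM$. Iterate $D=e+\hT D$, and use $|e|\le\frac12\ind_{[0,H]}$ and $|D|\le m\ind_{[0,H]}$. This gives $\|D\|_\infty\le\sum_t\gamma^tHM=H^2M$. The bound on $U=\hT D$ follows.

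(ii) If $\hT'$ is built from another reward vector $\bm r'$, coupling the indices gives
\[
\bar W_\infty(\hT\bm\eta,\hT'\bm\eta')\le\|\bm r-\bm r'\|_\infty+\gamma\bar W_\infty(\bm\eta,\bm\eta').
\]
Apply this to the fixed points, and use Proposition~\ref{prop:contract} and $1+\gamma H=H$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

\emph{Step 1: representation and derivatives.} Condition on the next states and regard all quantities as functions of $\bm r$. Write $\partial_\iota=\partial/\partial r_\iota$. All sums over $\iota$ run over $\mathcal J_s$.

On $\cS\times\{+,-\}\times(0,1)$, let $\vartheta(s',+,\tau)$ and $\vartheta(s',-,\tau)$ be the $\tau$-quantiles of $\eta_m^{(n)}(s')$ and $\eta^{(n)}(s')$, respectively. Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:infl}
\sum_\iota|\partial_\iota\vartheta|\le H\quad\text{almost everywhere.}
\end{equation}
The signed measure $\mu_\iota=mP_\iota\otimes(\delta_+-\delta_-)\otimes\mathrm{Leb}$ does not depend on $\bm r$. It satisfies $\mu_\iota\{\vartheta\le y\}=\sum_{s'}P_\iota(s')D_{s'}(y)$, which is bounded by $H^2M$ and vanishes outside $[0,H]$.

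Let $\Lambda(y)=(1-|y-h|/h)_+$ and $\bar\Lambda(y)=\int_{-\infty}^y\Lambda$. For fixed $x$, put
\[
g_\iota=\int\Lambda(r_\iota+\gamma\vartheta-x)\,\mathrm d\mu_\iota,\qquad G_\iota=\int\bar\Lambda(r_\iota+\gamma\vartheta-x)\,\mathrm d\mu_\iota .
\]
These are bounded Lipschitz functions of $\bm r$. Since $U=\hT D$, integration by parts in the spatial variable gives
\begin{equation}\label{eq:gG}
\Delta_h(x)=\sum_\iota w_\iota g_\iota,\qquad|g_\iota|\le2H^2M,\qquad|G_\iota|\le hH^2M .
\end{equation}

The derivative $\partial_\iota G_\iota$ differs from $g_\iota$ only through the motion of $\vartheta$. Precisely,
\[
\sum_\iota w_\iota|\partial_\iota G_\iota-g_\iota|\le S(x):=\sum_\iota w_\iota\int\Lambda(r_\iota+\gamma\vartheta-x)\,|\partial_\iota\vartheta|\,\mathrm d|\mu_\iota| .
\]
Integrate over $x$, and use $w_\iota\le1/n$, $P_\iota(s')\le1$ and \eqref{eq:infl}. This gives
\begin{equation}\label{eq:S}
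\int S(x)\,\mathrm dx\le2H|\cS|\,\frac{mh}n .
\end{equation}

Next, $r_\iota+\gamma\vartheta$ is $H$-Lipschitz in the maximum norm, and $\Lambda$ is $h^{-1}$-Lipschitz with support $[0,2h]$. Therefore
\begin{equation}\label{eq:grad}
\sum_\iota|\partial_\iota\Delta_h(x)|\le\frac Hh\,\nu(x),
\end{equation}
where $\nu(x)$ is the mass of $[x,x+2h]$ under the measure $\mathrm d(\Phi_s+m\wh F_s)$. We have $\int\nu=4mh$. Writing $\Phi_s+m\wh F_s=U_s+2m\wh F_s$ and using \eqref{eq:mono}, we also get
\begin{equation}\label{eq:nu}
\nu(x)\le5mMh+|\Delta_h(x-h)|+|\Delta_h(x)|+|\Delta_h(x+h)| .
\end{equation}

\emph{Step 2: integration by parts in the rewards.} Let $f$ be the density of $r_\iota$, and recall \eqref{eq:minor}. The function $f^{\langle h\rangle}$ is Lipschitz and compactly supported. Its derivative is at most $(f-f^{[2h]})/(2h)$ in absolute value, because $f^{[h]}(r\pm h)$ lies between $f^{[2h]}(r)$ and $f(r)$.

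Put $\chi_\iota=(f^{\langle h\rangle}/f)(r_\iota)$ and $b_\iota=1-(f^{[2h]}/f)(r_\iota)$. Then $0\le1-\chi_\iota\le b_\iota\le1$ and $\E b_\iota\le4Vh$. For every Lipschitz function $\Xi$ of $\bm r$, integration by parts in $r_\iota$ gives
\[
|\E[\chi_\iota\,\partial_\iota\Xi]|\le\frac1{2h}\,\E[b_\iota|\Xi|].
\]
Let $\phi$ be a nondecreasing $C^1$ function, and take $\Xi=G_\iota\,\phi(\Delta_h(x))$. By the product rule,
\[
g_\iota\,\phi(\Delta_h)=\chi_\iota\partial_\iota\Xi+(1-\chi_\iota)g_\iota\,\phi(\Delta_h)-\chi_\iota(\partial_\iota G_\iota-g_\iota)\phi(\Delta_h)-\chi_\iota G_\iota\,\phi'(\Delta_h)\,\partial_\iota\Delta_h .
\]
Take expectations, multiply by $w_\iota\le1/n$ and sum. With $\beta=\sum_\iota w_\iota b_\iota$, the bounds \eqref{eq:gG} and \eqref{eq:grad} give, at every $x$,
\begin{equation}\label{eq:stein}
\E[\Delta_h\,\phi(\Delta_h)]\le\E\big[(3H^2M\beta+S)\,|\phi(\Delta_h)|\big]+\frac{H^3}n\,\E\big[M\nu\,\phi'(\Delta_h)\big].
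\end{equation}
We now average over the next states as well.

\emph{Step 3: two choices of $\phi$.} The conditions $(nk)^{-2/3}\le t\le1$ and $k\le\sqrt n$ imply
\begin{equation}\label{eq:arith}
\frac{mh}n\le t\delta^2=t^{1/2}\lambda^2,\qquad\frac{mh}n\le t\lambda,\qquad\max(h^2,n^{-2})\le t\lambda^2\le t\delta^2 .
\end{equation}
By independence, $\E\beta^2\le(4Vh)^2+4Vh/n$. Since $\beta\le1$, \eqref{eq:bad} gives $\E(M\beta)^2\lesssim h^2+n^{-2}\lesssim t\lambda^2$. Also, $\Delta_h$ vanishes outside $[-2,H]$ and is bounded by $2H^2M$.

First take $\phi(y)=y$ and integrate \eqref{eq:stein} over $x$. By \eqref{eq:S} and the Cauchy--Schwarz inequality,
\[
\E\|\Delta_h\|_2^2\lesssim\big(t\lambda^2\,\E\|\Delta_h\|_2^2\big)^{1/2}+\frac{mh}n .
\]
With \eqref{eq:arith}, this proves the first claim. By \eqref{eq:bad}, we also have $\E[(M+M^2)\|\Delta_h\|_2^2]\lesssim t\delta^2$.

Next take an odd $\phi$ that equals $0$ on $[0,\lambda]$ and $1$ on $[2\lambda,\infty)$, with $0\le\phi'\le2/\lambda$. Wherever $\phi(\Delta_h)\ne0$,
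\[
3H^2M\beta\le\frac{|\Delta_h|}2+\frac{(3H^2M\beta)^2}{2\lambda},
\]
and the first term can be absorbed into the left side of \eqref{eq:stein}. By \eqref{eq:nu} and the inequalities of Chebyshev and Cauchy--Schwarz,
\[
\int\nu\,\ind\{|\Delta_h|>\lambda\}\,\mathrm dx\le\Big(\frac{5mMh}{\lambda^2}+\frac3\lambda\Big)\|\Delta_h\|_2^2 .
\]
Integrating \eqref{eq:stein} over $x$ therefore yields
\[
\E\int|\Delta_h|\,\ind\{|\Delta_h|>2\lambda\}\,\mathrm dx\lesssim t\lambda+\frac{mh}n+\frac{mh}n\cdot\frac{t\delta^2}{\lambda^3}+\frac{t\delta^2}{n\lambda^2}.
\]
By \eqref{eq:arith}, each term is at most $t\lambda$. \qed

\section{Omitted Proofs of the Limiting Variance}\label{app:C}

We keep the notation of Section~\ref{sec:limit}.

\subsection{Proof of Lemma~\ref{lem:op}}

Write $\mathcal Fg(\xi)=\int \mathrm e^{\mathrm i\xi x}g(x)\,\mathrm dx$. The Fourier transform of $(\hT-\T)g$ is $\gamma(\wh A-A)(\xi)\,\mathcal Fg(\gamma\xi)$. The entries of $\wh A-A$ are $2$-Lipschitz in $\xi$, and $m$ is polynomial in $n$. Hoeffding's inequality and a union bound over a grid of mesh $1/n$ give
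\[
\sup_{|\xi|\le m^2n^2}\|\wh A(\xi)-A(\xi)\|=O_P(\ell_n).
\]
Since $|\mathcal Fg(\xi)|\le4m/|\xi|$, the remaining frequencies contribute $O(1/n)$ to the $L^2$ norm. Plancherel's theorem gives the bound in $L^2$, and hence in $L^1$, because $(\hT-\T)g$ vanishes outside $[0,H]$.

The same argument applies to $\tT$, since $\|\E\wt A-A\|\le4V\kappa=O(\ell_n)$. The last claim follows because $D$ and $\wt D$ have total variation at most $2m$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Put $\alpha=n^{-1/8}$, so that $m\ge\alpha^{-4}$ and $\kappa=o(\alpha^4)$.

\emph{Step 1: the unprojected laws.} The $L^1$ contraction gives $\|\wh F-\wt F\|_1\le H\|(\hT-\tT)\wt F\|_1$. Given $\cG$, each value of $(\hT-\tT)\wt F$ is a weighted mean of independent terms, with weights at most $1/n$. These terms have size $O(\kappa\|\wt p\|_\infty)$. Their means are $O(\kappa^2\|\wt p\|_{C^1})$, because $\zeta_\iota$ is symmetric. Hence
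\begin{equation}\label{eq:FF}
m\|\wh F-\wt F\|_1=O_P(n^{-1/2}\log n).
\end{equation}
Lemma~\ref{lem:basic}(ii) also gives $\|\wh F-\wt F\|_\infty\le MH\kappa$. The inequality $\|g'\|_\infty^2\le2\|g\|_\infty\|g''\|_\infty$ then shows that $\|\wt p-\wh p\|_\infty=O_P(\alpha^2)$.

Define the Lipschitz functions $\Psi=m\wh F+\T D$ and $\wt\Psi=m\wt F+\T\wt D$. By Lemma~\ref{lem:op} and \eqref{eq:lip},
\begin{equation}\label{eq:Psi}
\|\Phi-\Psi\|_1=O_P(\ell_n),\qquad\|\Psi'/m-p\|_\infty=O_P(\alpha^2),
\end{equation}
and the same holds for $\wt\Phi$ and $\wt\Psi$.

\emph{Step 2: where the density is not small.} Partition $[0,H]$ into equal intervals of length comparable to $\alpha^2$. Let $\Omega_u$ be the union of those intervals on which $p_u\ge\alpha$ throughout. We write $\ind_\Omega g$ for the family $(\ind_{\Omega_u}g_u)_u$.

On each interval $I\subset\Omega_u$ of the partition, $\Psi_u'$ is constant up to a factor $1+O_P(\alpha)$. Moreover $\Psi_u$ increases over $I$ by at least a constant times $m\alpha^3\ge1/\alpha$, with probability tending to one. By a change of variables, the image of the uniform law on $I$ under $\Psi_u\bmod1$ has density $1+O_P(\alpha)$, uniformly in $I$.

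It follows that, for any family $\Phi^*$ and any $\lambda\in(0,1)$,
\begin{equation}\label{eq:round}
\big\|\ind_\Omega\big(\lfloor\Phi^*+\tfrac12\rfloor-\lfloor\Psi+\tfrac12\rfloor\big)\big\|_1\le O_P(\lambda)+\frac2\lambda\|\Phi^*-\Psi\|_1 .
\end{equation}
Indeed, where $|\Phi^*-\Psi|\le\lambda$, the two roundings differ by at most one, and they agree unless $\Psi$ is within $\lambda$ of $\mathbb Z+\frac12$. Elsewhere they differ by at most $2|\Phi^*-\Psi|/\lambda$. Taking $\Phi^*=\Phi$ and $\lambda=\alpha$ gives
\begin{equation}\label{eq:saw}
\|\ind_\Omega(e-\saw\Psi)\|_1=O_P(\alpha).
\end{equation}

The function $\saw$ has mean zero over a period. So the antiderivative of $\ind_\Omega\saw\Psi$ is uniformly $O_P(\alpha)$. Integration by parts against the reward densities gives $\|\T(\ind_\Omega\saw\Psi)\|_\infty=O_P(\alpha)$, and hence $\|\T(\ind_\Omega e)\|_1=O_P(\alpha)$. Every statement in this step also holds with tildes.

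\emph{Step 3: where the density is small.} Let $I$ be an interval of the partition that is not in $\Omega_u$. Then $\wh p_u=O_P(\alpha)$ on the $H\kappa$-neighborhood of $I$. By Lemma~\ref{lem:basic}(i), both $N_u$ and $\Phi_u$ increase over this neighborhood by $O_P(m\alpha|I|+1)=O_P(m\alpha|I|)$, uniformly in $I$.

Lemma~\ref{lem:basic}(ii) gives $|N_u-\wt N_u|(x)\le N_u(x+H\kappa)-N_u(x-H\kappa)$, and likewise for $\Phi_u$. Integrating over $I$ and summing, we get
\begin{equation}\label{eq:off}
\|\ind_{\Omega^c}(N-\wt N)\|_1+\|\ind_{\Omega^c}(\Phi-\wt\Phi)\|_1=O_P(\kappa m\alpha)=O_P(\alpha\log n).
\end{equation}

\emph{Step 4: conclusion.} Steps 2 and 3 give $\|\T(e-\wt e)\|_1=O_P(\alpha\log n)$. By Lemma~\ref{lem:op} and $D=U+e$,
\[
\|U-\wt U\|_1\le\gamma\|U-\wt U\|_1+\|\T(e-\wt e)\|_1+O_P(\ell_n).
\]
So $\|U-\wt U\|_1=O_P(\alpha\log n)$. With \eqref{eq:FF} and \eqref{eq:Psi}, this gives $\|\wt\Phi-\Psi\|_1=O_P(\alpha\log n)$.

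Apply \eqref{eq:round} with $\lambda=\sqrt\alpha$ to both $\Phi$ and $\wt\Phi$, and add \eqref{eq:off}. We obtain $\|N-\wt N\|_1=O_P(n^{-1/16}\log n)$. By \eqref{eq:FF}, the same bound holds for $D-\wt D$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Fix an action $a$, let $\iota=(s,a,1)$, and put $X'=(X-\wt r_\iota)/\gamma$. Given the data, $X'$ has a bounded density. The law of $(X,\wt r_\iota)$ converges in total variation to $\eta^\pi(s)\otimes\mathcal P_R(\cdot\mid s,a)$. So deterministic limits that hold for almost every value of this pair hold in probability.

Write $\Upsilon_\iota=\sum_{s'}P_\iota(s')\,y_{s'}$, where $y_{s'}$ is the term $\cL[\cdots]$ in the definition of $\Upsilon_\iota$. By \eqref{eq:xpm}, with probability tending to one, $y_{s'}$ involves $\wt D_{s'}$ only on the window $\mathcal W=[X'-2\kappa/\gamma,\,X'+2\kappa/\gamma]$. Put $L_{s'}=L(X,\wt r_\iota,s')$.

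Suppose first that $p_{s'}(X')=0$. Then $m\wt F_{s'}$ varies by $o_P(1)$ on $\mathcal W$, and so $\wt N_{s'}$ varies by $O_P(1)$. Averaging over $\zeta_\iota$ gives
\[
\E[\,|y_{s'}|\mid\cG]\le o_P(1)+O_P(1)\,\frac{x_+-x_-}\kappa=o_P(1).
\]
Since $y_{s'}$ is bounded by $2\|\wt D\|_\infty$, its conditional variance tends to $0=\mathsf v(kL_{s'})$.

Suppose next that $p_{s'}(X')>0$. Then $\mathcal W\subset\Omega_{s'}$ for large $n$. Recall that $\wt D=\wt U+\wt e$. By Lemma~\ref{lem:op} and the tilded form of \eqref{eq:saw}, the average of $|\wt D-\T\wt D-\saw\wt\Psi|_{s'}$ over $\mathcal W$ is $o_P(1)$. On $\mathcal W$, the function $(\T\wt D)_{s'}$ is constant up to $o_P(1)$. Since $m\kappa\alpha^2\to0$, the tilded form of \eqref{eq:Psi} gives
\[
\wt\Psi_{s'}(y)=\wt\Psi_{s'}(X')+m\,p_{s'}(X')(y-X')+o_P(1),\quad\text{uniformly for }y\in\mathcal W .
\]

Define the phase
\[
\Theta_{s'}=\wt\Psi_{s'}(X')+\frac{p_{s'}(X')}\gamma\big\{m(x_--X)-\zeta_\iota\log n\big\}.
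\]
Given $\cG$, this phase is asymptotically uniform modulo one. In particular, errors of size $o_P(1)$ inside $\saw$ are negligible in conditional mean square. Using \eqref{eq:xpm} and $mh\to0$, we obtain
\[
\E\Big[\big|y_{s'}-\{\saw(\Theta_{s'}+kL_{s'})-\saw(\Theta_{s'})\}\big|^2\Bigm|\cG\Big]=o_P(1).
\]
For uniform $\Theta$, the variable $\saw(\Theta+y)-\saw(\Theta)$ is a centered Bernoulli variable with parameter $\{y\}$. Hence $\Var(y_{s'}\mid\cG)=\mathsf v(kL_{s'})+o_P(1)$.

In the joint version $P_\iota$ is a point mass, so there are no cross terms. In the product version, consider two successors $s'\ne s''$ whose densities are positive at $X'$. By Assumption~\ref{ass:res}, almost surely no nontrivial integer combination of $p_{s'}(X')$ and $p_{s''}(X')$ vanishes. So all nonconstant Fourier coefficients of the conditional law of $(\Theta_{s'},\Theta_{s''})$ modulo one tend to zero. The two phases are thus asymptotically independent, and the cross terms vanish. In both versions,
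\[
\Var(\Upsilon_\iota\mid\cG)=\sum_{s'}P_\iota(s')^2\,\mathsf v\big(kL(X,\wt r_\iota,s')\big)+o_P(1).
\]

The $n$ observations at $(s,a)$ are exchangeable. The errors in the last display are uniformly bounded on the event $\{\|\wt p\|_\infty\le\|p\|_\infty+1\}$, whose probability tends to one. So their average over the $n$ observations is also $o_P(1)$. Multiply by $nw_\iota^2=\pi(a\mid s)^2/n$, sum over the observations and the actions, and apply the law of large numbers conditionally on $X$. The limit is $\varsigma_k^2(X)$. \qed

\section{Technical Lemma}

\begin{lemma}[{Colombini, Jannelli and Spagnolo \cite[Lemma 1]{CJS}}]\label{lem:cjs}
Let $q\ge2$ be an integer and let $g\in C^q[0,H]$ be nonnegative. Then $g^{1/q}$ is absolutely continuous, and
\[
\int_0^H\big|(g^{1/q})'\big|\le C(q,H)\,\|g\|_{C^q}^{1/q}.
\]
\end{lemma}

\end{document}
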